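\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp Complexity Bounds for Unadjusted Langevin Sampling\\ with Any Convex Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
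We determine how far the Moreau--Yosida unadjusted Langevin algorithm (MYULA) can be improved by choosing a better convex smoothing. The target is
\[
\pi(\mathrm dx)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with $f$ smooth and strongly convex and $g$ convex and Lipschitz. Let $\mathcal E(h)$ be the least stationary $W_2$ bias of the unadjusted Langevin chain with step $h$, over all convex surrogate potentials with $h^{-1}$-Lipschitz gradient. For every such target we construct a surrogate with bias $O(h^{7/6})$, compared with the known $\widetilde O(h)$ bound for MYULA. For polyhedral penalties, including lasso and anisotropic total variation, we prove a matching lower bound with the exact constant:
\[
\lim_{h\downarrow0}\frac{\mathcal E(h)^2}{h^{7/3}}
=c_*\int_\Sigma\gamma^{7/3}\bigl(n^\top(\nabla^2f)^{-1}n\bigr)^{1/3}\pi\dd\mathcal H^{d-1},
\qquad c_*\approx0.08809.
\]
Here $\Sigma$ is the kink set of $g$, $n$ is its normal, $2\gamma$ is the slope jump, and $c_*$ is an explicit algebraic number. The best convex envelope therefore needs $\widetilde\Theta(\eps^{-6/7})$ iterations for accuracy $\eps$. If the surrogate need not be convex, the optimal bias exponent is $5/4$.
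\end{abstract}

\tableofcontents

\section{Introduction}

Many posterior distributions in sparse regression and imaging have a density
\[
\pi(x)\propto\exp\{-f(x)-g(x)\},\qquad x\in\R^d,
\]
in which $f$ is smooth and the convex penalty $g$ has kinks. A common way to sample them is to choose a smooth convex surrogate $V$ for $U=f+g$ and to iterate
\begin{equation}\label{eq:ula}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,\xi_{k+1},\qquad \xi_{k+1}\sim N(0,I_d).
\end{equation}
MYULA \cite{DMP} takes $V=f+g_\lambda$, where $g_\lambda$ is the Moreau envelope.

Xin and Zhang \cite{XZ1} showed that the error of MYULA is governed by an average of $\Delta g_\lambda$, which they call the reference active trace. For lasso-type penalties this curvature lives in thin tubes around the kinks, and they obtain $\widetilde O(\eps^{-2})$ iterations for Wasserstein accuracy $\eps$. They also suggest carrying this viewpoint over to other envelopes. Their later work reduces the bound to $\widetilde O(\eps^{-4/3})$ \cite{XZ2} and then to $\widetilde O(\eps^{-1})$ \cite{XZ3}.

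For MYULA, first-order bias cannot be improved in general, since an unpenalized standard Gaussian coordinate has stationary variance $(1-h/2)^{-1}$. This obstruction comes from the choice of surrogate. When $U$ is smooth, the modified potential
\begin{equation}\label{eq:modified}
U+h\left(\tfrac14|\nabla U|^2-\tfrac12\Delta U\right)
\end{equation}
cancels the first-order bias, and further drift corrections reach any weak order \cite{AVZ}. At a kink, however, $\Delta U$ is a singular measure. It is then unclear whether any envelope beats first order, and whether there is a limit to the order that can be reached.

We answer both questions. Let $\mathcal E(h)$ be the least stationary $W_2$ bias of \eqref{eq:ula} over all convex $V$ with $h\Lip(\nabla V)\le1$. The surrogate may depend on $h$ and on the whole target. Theorem~\ref{thm:main} shows that $\mathcal E(h)=O(h^{7/6})$ for every convex Lipschitz $g$. For polyhedral $g$ it gives
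\[
\mathcal E(h)=\bigl(\sqrt{c_*\mathcal J}+o(1)\bigr)h^{7/6},\qquad
\mathcal J=\int_\Sigma\gamma^{7/3}\bigl(n^\top(\nabla^2f)^{-1}n\bigr)^{1/3}\pi\dd\mathcal H^{d-1}.
\]
The unsmoothed counterpart of the reference active trace is $\int\pi\dd(\Delta g)=2\int_\Sigma\gamma\pi\dd\mathcal H^{d-1}$. Thus the error that no convex envelope can remove is a weighted moment of the active trace.

The exponent has a short explanation. The Gaussian increment rounds each kink of the density and moves mass of order $h$ away from it. To restore that mass, the surrogate must lower the potential by a bump of area of order $h$. A bump of width $w$ has curvature of order $h/w^3$, of both signs, so convexity forces $w\gtrsim h^{1/3}$. A displacement of order $h$ then remains on a tube of probability $w$, and it costs $h\sqrt w\gtrsim h^{7/6}$.

Our results concern the iterates of \eqref{eq:ula} with a constant step size, for a fixed target as $h\downarrow0$. We count evaluations of $\nabla V$. The surrogates we construct involve convolutions, and we do not claim that their gradients are as cheap as a proximal map.

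The paper makes three contributions.
\begin{enumerate}
\item We prove a lower bound that holds simultaneously for all convex surrogates, on every target with a non-affine polyhedral penalty; see Sections~\ref{sec:apriori}--\ref{sec:price}.
\item We expand the invariant law of \eqref{eq:ula} across kinks with remainder $O(h^{5/4})$, and use the expansion to attain the lower bound with its constant; see Propositions~\ref{prop:expansion} and~\ref{prop:surrogate}.
\item We show that dropping convexity changes the optimal exponent from $7/6$ to $5/4$; see Theorem~\ref{thm:nonconvex}.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:setup} collect tools and assumptions. Section~\ref{sec:main} states and proves the main theorem, using an expansion established in Section~\ref{sec:expansion}. Section~\ref{sec:examples} treats examples and nonconvex surrogates. The appendix computes $c_*$.

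\section{Related Work}\label{sec:related}

\subsection{Accuracy bounds for MYULA}

The splitting of \eqref{eq:ula} into a gradient step and a heat step underlies the analysis in \cite{DMM} and its active-trace refinement in \cite{XZ1}. Pedrotti and Whalley \cite{PW} prove first-order Wasserstein bias for strongly convex potentials with Lipschitz gradient. The closest result to our upper bound is \cite{XZ3}, which gives $\widetilde O(h)$ bias and $\widetilde O(\eps^{-1})$ complexity for MYULA under the assumptions used here. Those bounds have explicit polynomial dependence on the dimension, which our remainder estimates do not.

We take two ideas from this line of work. One is to weigh large curvature against the probability of its tube \cite{XZ1}. The other is to test a second-order stationary residual against functions whose Hessians are controlled in $L^2$ \cite{XZ3}. To go beyond first order, we identify the boundary layer at the kinks and prove a cancellation in its interaction with the drift.

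\subsection{Alternative envelopes and modified equations}

Forward--backward envelopes \cite{EVZ} and Bregman--Moreau envelopes \cite{LL} have been proposed in place of $g_\lambda$. Our lower bound covers any such choice that leads to \eqref{eq:ula} with a convex potential and $h\Lip(\nabla V)\le1$. Our construction starts from the correction \eqref{eq:modified} of Abdulle, Vilmart and Zygalakis \cite{AVZ}, whose analysis requires smooth coefficients.

Methods that change the form of the transition or of the output lie outside our class. These include the Leimkuhler--Matthews scheme \cite{LM} and proximal samplers with polylogarithmic accuracy dependence \cite{FYC}.

\subsection{Lower bounds and state-constrained control}

Stationary-bias lower bounds are known for particular integrators on smooth targets; see, for example, \cite{CCLZ}. For discontinuous drifts, M\"uller-Gronbach and Yaroslavtseva \cite{MGY} prove an order-$3/4$ barrier for pathwise approximation, which does not constrain the invariant law. We know of no earlier lower bound that is uniform over surrogate potentials.

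The one-dimensional problem that determines $c_*$ is dual to the control problem of Robbins \cite{Robbins}, who found that its solutions touch the constraint along a geometric sequence of points. The self-similar solution in Appendix~\ref{app:profile} is his. We verify it directly in the normalization needed here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for Euclidean norms of vectors and tensors, and $B_M$ for the closed ball of radius $M$ about the origin. The set $\mathcal P_2$ consists of the probability laws with finite second moment, and $W_2$ is the quadratic Wasserstein distance. A measure and its density share one symbol. The heat semigroup is $P_t\phi(x)=\E\phi(x+\sqrt{2t}Z)$, where $Z\sim N(0,I_d)$.

Constants $c,C>0$ may depend on $f,g,d$ and on objects declared fixed, but not on $h$. Estimates involving $h$ are asserted for all sufficiently small $h$. Throughout,
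\[
w:=h^{1/3}.
\]

\subsection{Fluxes and transport}

\begin{lemma}[Flux bound]\label{lem:flux}
Let $\rho_0,\rho_1\in\mathcal P_2$ have positive densities. If $\rho_1-\rho_0=\Div(\rho_0v)$ in distributions, then
\[
W_2(\rho_0,\rho_1)\le\int_0^1\left(\int\frac{|v|^2\rho_0^2}{(1-t)\rho_0+t\rho_1}\right)^{1/2}\dd t\le2\|v\|_{L^2(\rho_0)}.
\]
If an integrable function $s$ satisfies $|\int\psi s|\le a\|\nabla\psi\|_{L^2(\rho_0)}$ for all $\psi\in C_c^\infty$, then $s=\Div(\rho_0v)$ for some $v$ with $\|v\|_{L^2(\rho_0)}\le a$.
\end{lemma}

\begin{proof}[Reference]
The first statement is \cite[Theorem~8.3.1]{AGS}, applied to the linear interpolation of the densities; see also \cite{Peyre}. The second is the Riesz representation theorem.
\end{proof}

\subsection{Multipliers associated with the heat step}

Put $s=h|\xi|^2$, where $\xi$ is the Fourier variable. For fixed $\eta\ge0$, let $K$ and $H_\eta$ have the symbols
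\[
K:\ \frac{s}{e^s-1},\qquad H_\eta:\ \frac1s-\frac{e^{-\eta s}}{e^s-1}.
\]
Set $A=K-h\Delta$ and $\bar P=h^{-1}\int_0^hP_t\dd t$. Comparing symbols gives
\begin{equation}\label{eq:multipliers}
P_hA=K,\qquad \bar PA=I,\qquad KP_{\eta h}=I+h\Delta H_\eta.
\end{equation}
Both $K$ and $H_\eta$ are convolutions with even kernels of the form $h^{-d/2}k(z/\sqrt h)$. For $K$, the function $k$ is Schwartz and has integral one. For $H_\eta$, it has integral $\frac12+\eta$, and $|k|$ has finite moments of every order, including order zero. Indeed, the symbol is smooth and of order $-2$. Its $j$th dyadic piece therefore has kernel $2^{j(d-2)}k_j(2^jz)$, with $(k_j)$ bounded in the Schwartz space.

\subsection{The profile problem}

Let $\mathcal S$ be the set of smooth $S:\R\to\R$ such that $S'''\le1$ and $S-\frac12\sgn$ has compact support. Let $\mathcal F$ be the set of nonnegative $\Phi\in C_c^\infty(\R)$ with $\Phi(0)=0$.

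\begin{lemma}[Optimal profile]\label{lem:profile}
We have
\[
c_*:=\inf_{S\in\mathcal S}\int_\R\left(S-\tfrac12\sgn\right)^2
=\sup_{\Phi\in\mathcal F}\left\{2\Phi''(0)-2\int_\R\Phi-\int_\R(\Phi''')^2\right\}.
\]
Let $\theta\in(0,1)$ solve $\theta+\theta^{-1}=1+\sqrt6$, and put
\[
a_0=\frac3{2+5\theta^2+2\theta^4},\qquad a_1=(\theta^4-1)a_0-1,\qquad \ell=\left(\frac{60}{2a_0-a_1}\right)^{1/3}.
\]
Then $c_*=a_0\ell^4/420\approx0.08809$.
\end{lemma}

Appendix~\ref{app:profile} contains the proof.

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

We use the assumptions of \cite{XZ1} throughout.

\begin{assumption}[Smooth part]\label{ass:f}
We have $f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$, with $m>0$.
\end{assumption}

\begin{assumption}[Penalty]\label{ass:g}
The penalty $g:\R^d\to\R$ is convex and $G$-Lipschitz.
\end{assumption}

After a translation and the addition of constants, we may assume $\min f=f(0)=0$ and $\pi=e^{-U}$. Given a surrogate $V$, write
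\[
b=\nabla V,\qquad T(x)=x-hb(x),\qquad Q\psi=(P_h\psi)\circ T.
\]
Thus $Q$ is the transition kernel of \eqref{eq:ula}.

\begin{definition}[Optimal bias and complexity]
Let $\mathcal V_h$ be the set of convex $V\in C^1(\R^d)$ with $\Lip(\nabla V)\le1/h$, and define
\[
\mathcal E(h):=\inf\{W_2(\mu,\pi):V\in\mathcal V_h,\ \mu\in\mathcal P_2,\ \mu Q=\mu\}.
\]
For a fixed initial law $\mu_0\in\mathcal P_2$, let $N(\eps)$ be the least $N$ for which some $h>0$ and $V\in\mathcal V_h$ give $W_2(\mu_0Q^k,\pi)\le\eps$ for all $k\ge N$.
\end{definition}

We call $g$ \emph{polyhedral} if it is a maximum of finitely many affine functions. Its \emph{facets} are the relative interiors of the $(d-1)$-dimensional interfaces between its affine cells, and $\Sigma$ is their union. Near a facet with unit normal $n$, write $x=y+tn$ with $y\in\Sigma$. Locally $g$ is then an affine function plus $\gamma|t|$, where $\gamma>0$ is constant on the facet. Set
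\[
\sigma(y)=n^\top\nabla^2f(y)^{-1}n,\qquad
\pi_\Sigma=\pi\,\mathcal H^{d-1}|_\Sigma,\qquad
\mathcal J=\int\gamma^{7/3}\sigma^{1/3}\dd\pi_\Sigma.
\]
The number $\mathcal J$ is finite, and it is positive unless $g$ is affine.

For general $g$, we use a local version of the active trace. The distribution $\Delta g$ is a positive measure, and for $0<r\le1$ we put
\[
\omega_r(x)=r+r^{1-d}\int(1+|x-y|/r)^{-d-1}\,\Delta g(\mathrm dy),\qquad \omega:=\omega_{\sqrt h}.
\]
We write $F=O_*(a)$ when $|F(x)|\le a(x)\exp\{C(1+|x|+h|x|^2)\}$, and we set $\|F\|_*^2=\int|F|^2e^{-f/4}$. Since $f$ grows quadratically, $F=O_*(a)$ implies $\|F\|_{L^2(\pi)}\le C\|a\|_*$.

\begin{lemma}[Local active trace]\label{lem:trace}
The following bounds are uniform in $r\in(0,1]$ and $x,z\in\R^d$.
\begin{enumerate}
\item[(a)] We have $r\le\omega_r\le C$ and $\omega_r(x+z)\le(1+|z|/r)^{d+1}\omega_r(x)$. If $F=O_*(\omega_r)$, then $\|F\|_*\le C\sqrt r$.
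\item[(b)] For fixed $\eta>0$ and $j\ge2$, we have $|\nabla^jP_{\eta r^2}U|\le Cr^{1-j}\omega_r$ and $|\nabla^jP_{\eta r^2}f|\le Cr^{2-j}$.
\item[(c)] We have $\int|\nabla g(\cdot+z)-\nabla g|e^{-f/4}\le C|z|$ and $\|\nabla U(\cdot+z)-\nabla U\|_*^2\le C(|z|+|z|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Testing $\Div\nabla g$ against a cutoff shows that every ball of radius $s$ has $\Delta g$-mass at most $Cs^{d-1}$. Summing over dyadic annuli gives $\omega_r\le C$. By Fubini's theorem, $\omega_r$ has integral at most $Cr$ on each unit ball. Together with the triangle inequality, these facts prove (a).

The matrix measure $\nabla^2g$ is positive semidefinite, so it is dominated by its trace $\Delta g$. Placing $j-2$ derivatives on the Gaussian kernel proves (b). The same domination shows that $|\nabla g(\cdot+z)-\nabla g|$ has integral at most $C|z|$ on each unit ball. Since $|\nabla g|\le G$ and $\nabla f$ is Lipschitz, (c) follows.
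\end{proof}

\section{Main Result: The Optimal Bias of a Convex Envelope}\label{sec:main}

\begin{theorem}[Sharp order and constant]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, the following statements hold.
\begin{enumerate}
\item[(i)] For all small $h$, there is a smooth, $m/4$-strongly convex $V\in\mathcal V_h$ whose invariant law satisfies $W_2(\mu,\pi)\le Ch^{7/6}$. Consequently, for small $\eps$,
\[
N(\eps)\le C\eps^{-6/7}\log(1/\eps).
\]
\item[(ii)] If $g$ is polyhedral, then
\[
\lim_{h\downarrow0}h^{-7/3}\mathcal E(h)^2=c_*\mathcal J.
\]
\item[(iii)] If $g$ is polyhedral and not affine, and $\mu_0\ne\pi$, then $N(\eps)\ge c\eps^{-6/7}$ for small $\eps$.
\end{enumerate}
\end{theorem}

The next three subsections prepare the lower bound, and Section~\ref{sec:construction} constructs the surrogates. Section~\ref{sec:proof} combines them.

\subsection{A priori control of the surrogate}\label{sec:apriori}

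The definition of $\mathcal V_h$ imposes no relation between $V$ and $U$. We first obtain one from stationarity.

\begin{lemma}[Compactness]\label{lem:compact}
Let $h\to0$ along a sequence. Suppose that $V=V_h\in\mathcal V_h$ has an invariant law $\mu\in\mathcal P_2$ with $W_2(\mu,\pi)\to0$.
\begin{enumerate}
\item[(a)] For each fixed $M$ and all small $h$, we have $|b|\le C_M$ on $B_M$ and $|T|\ge M-1$ outside $B_M$. Hence, for fixed $\phi\in C_c^\infty$, uniformly on $\R^d$,
\begin{equation}\label{eq:generator}
Q\phi=\phi+h(\Delta\phi-b\cdot\nabla\phi)+O(h^2).
\end{equation}
\item[(b)] The functions $V-V(0)$ converge to $U-U(0)$ locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\sim\mu$. Stationarity of the first two moments gives
\[
\E b(X)=0,\qquad \E[X\cdot b(X)]=d+\tfrac h2\E|b(X)|^2.
\]
Apply the cocoercivity inequality $(b(x)-b(x'))\cdot(x-x')\ge h|b(x)-b(x')|^2$ to two independent copies of $X$. This gives $h\E|b(X)|^2\le\E[X\cdot b(X)]$, so $\E[X\cdot b(X)]\le2d$. By convexity,
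\[
\E V(X)-V(y)\le\E[b(X)\cdot(X-y)]\le2d\qquad\text{for all }y.
\]
We may therefore normalize $\inf V=0$, and then $\E V(X)\le2d$.

Since $V(X)\ge(b(y)\cdot(X-y))_+$, we get $|b(y)|\,\E(e\cdot(X-y))_+\le2d$, where $e$ is the direction of $b(y)$. Under $\pi$, this expectation is bounded below uniformly over unit vectors $e$ and $y\in B_M$. Under $\mu$, it differs by at most $W_2(\mu,\pi)$. This bounds $b$ on $B_M$.

The map $T$ is monotone because $\Lip(hb)\le1$. For $|x|>M$ and $e=x/|x|$, it follows that $e\cdot T(x)\ge e\cdot T(Me)\ge M-hC_M$. Taylor's formula now gives \eqref{eq:generator}.

For (b), the preceding bounds show that every subsequence has a further subsequence along which $V$ converges locally uniformly to a convex $V_\infty\ge0$. If $x_h\to x$ and $V_\infty$ is differentiable at $x$, then $b(x_h)\to\nabla V_\infty(x)$. We may thus integrate \eqref{eq:generator} against $\mu$ and pass to the limit. With $v=V_\infty-U$, the result is
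\[
\int\nabla v\cdot\nabla\phi\dd\pi=0.
\]
By approximation, this holds for all compactly supported Lipschitz $\phi$.

For $a\in\R$, the function $v_a=(a-v)_+$ belongs to $L^2(\pi)$, because $v\ge-U$. Take $\phi=\chi^2v_a$, where the cutoff $\chi$ equals one on $B_M$ and has gradient at most $1/M$. Cauchy--Schwarz gives
\[
\int\chi^2|\nabla v_a|^2\dd\pi\le4M^{-2}\int v_a^2\dd\pi.
\]
Letting $M\to\infty$ shows that every $v_a$ is constant. Hence $v$ is constant.
\end{proof}

\begin{remark}
The lower bounds use the condition $\Lip(\nabla V)\le1/h$ only through Lemma~\ref{lem:compact}. That lemma also holds for convex $V\in C^1$ with $|\nabla V(x)|\le C(1+|x|)$ uniformly in $h$. Part (a) is then immediate, and in (b) the limit $v$ grows at most quadratically. The lower bounds therefore also cover the regime $\lambda\ll h$ permitted in \cite{XZ1}.
\end{remark}

\subsection{The stationary identity in a tube}\label{sec:tube}

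In this subsection and the next, $g$ is polyhedral, and we consider a sequence as in Lemma~\ref{lem:compact} with
\begin{equation}\label{eq:delta}
\delta:=W_2(\mu,\pi)=O(h^{7/6})=O(w^{7/2}).
\end{equation}
A \emph{tube} is a set $\{y+tn:y\in\Sigma',\ |t|\le Cw\}$, where $\Sigma'\subset\Sigma$ is fixed and compact. A tube has $\pi$-mass $O(w)$. By Markov's inequality under an optimal coupling, its $\mu$-mass is $O(w+\delta^2/w^2)=O(w)$.

For a fixed $\Psi\in C_c^\infty(\R\times\Sigma)$, define
\[
\varphi(y+tn)=w^2\Psi(t/w,y),\qquad u=b-\nabla U.
\]
Then $\varphi$ is smooth and supported in a tube, and $|\nabla^j\varphi|\le Cw^{2-j}$. Primes on $\Psi$ denote derivatives in its first variable $s$. We write $\|\Psi'''\|$ for the norm in $L^2(\mathrm ds\otimes\pi_\Sigma)$.

\begin{lemma}[Tube identity]\label{lem:tube}
We have
\begin{align}
\int\Delta\varphi\dd(\pi-\mu)&=h\int\gamma\Psi''(0,y)\dd\pi_\Sigma-\int u\cdot\nabla\varphi\dd\pi+o(h),\label{eq:tube}\\
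\left|\int\Delta\varphi\dd(\pi-\mu)\right|&\le\delta w^{-1/2}\|\Psi'''\|+o(h).\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $Y\sim\pi$ be optimally coupled. Taylor expansion at $Y$ gives, for $j\ge1$,
\begin{equation}\label{eq:swap}
\left|\int\Delta^j\varphi\dd(\mu-\pi)\right|
\le\delta\|\nabla\Delta^j\varphi\|_{L^2(\pi)}+C\delta^2w^{-2j}=O(w^{5-2j}).
\end{equation}
Since $\nabla\Delta\varphi=w^{-1}\Psi'''n+O(1)$ on the tube, the case $j=1$ proves \eqref{eq:dual}.

Near the support of $\varphi$, the distribution $\Delta\pi$ equals $-2\gamma\pi_\Sigma$ plus a bounded function. Together with \eqref{eq:swap}, this gives
\begin{equation}\label{eq:powers}
\int\Delta^j\varphi\dd\mu=-2\int\gamma\Delta^{j-1}\varphi\dd\pi_\Sigma+O(w^{5-2j}).
\end{equation}

Put $\phi_t=\sum_{j=0}^4(-t\Delta)^j\varphi/j!$. Then $\partial_t(P_t\phi_t)=t^4P_t\Delta^5\varphi/24$, so
\[
\|P_h\phi_h-\varphi\|_\infty\le Ch^5w^{-8}=o(h^2).
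\]
By Lemma~\ref{lem:compact}(a), the function $\varphi\circ T-\varphi+hb\cdot\nabla\varphi$ is $O(h^2)$ and is supported in a tube. The identity $\int\phi_h\dd\mu=\int Q\phi_h\dd\mu$ therefore becomes
\[
\sum_{j=1}^4\frac{(-h)^{j-1}}{j!}\int\Delta^j\varphi\dd\mu=\int b\cdot\nabla\varphi\dd\mu+o(h).
\]
By \eqref{eq:powers}, the term $j=2$ equals $h\int\gamma\Psi''(0,y)\dd\pi_\Sigma+o(h)$. The terms $j=3,4$ are $O(w^{j+1})=o(h)$. Also $\int\Delta\varphi\dd\pi=\int\nabla U\cdot\nabla\varphi\dd\pi$. Thus \eqref{eq:tube} follows once we prove
\begin{equation}\label{eq:driftswap}
\int b\cdot\nabla\varphi\dd(\mu-\pi)=o(h).
\end{equation}

Let $r=w^{7/3}$, and let $k$ be the uniform probability density on $B_{3r}$. For each $x$, the function $z\mapsto V(x+z)-V(x)-b(x)\cdot z$ is nonnegative and convex. Its gradient on $B_r$ is at most $r^{-1}$ times its maximum on $B_{2r}$. That maximum is at most $3^d$ times its average on $B_{3r}$. Hence
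\[
\sup_{|z|\le r}|b(x+z)-b(x)|\le Cr^{-1}(k*V-V)(x).
\]
For a fixed smooth cutoff $\chi\ge0$, we have $\int\chi(k*V-V)=\int(V-V(0))(k*\chi-\chi)=O(r^2)$. The supremum above therefore has integral $O(r)$ on any fixed ball.

On the event $|X-Y|\le r$, the change in $b$ consequently contributes $O(wr)$ to \eqref{eq:driftswap}. The change in $\nabla\varphi$ also contributes $O(wr)$, since it vanishes unless $Y$ lies in a tube. The complementary event has probability at most $\delta^2/r^2=O(r)$, and $|b\cdot\nabla\varphi|\le Cw$ everywhere. The total is $O(w^{10/3})=o(h)$.
\end{proof}

\subsection{The constraint imposed by convexity}\label{sec:price}

\begin{lemma}[Convexity bound]\label{lem:convexity}
If $\Psi\ge0$ and $\Psi(0,\cdot)=0$, then
\[
\int u\cdot\nabla\varphi\dd\pi\le h\iint\frac{\Psi(s,y)}{\sigma(y)}\dd s\dd\pi_\Sigma+o(h).
\]
\end{lemma}

\begin{proof}
Write $u_e=e\cdot u$. We first show that, for every tube $\mathcal T$,
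\begin{equation}\label{eq:locking}
\int_{\mathcal T}|u|\dd x=o(w).
\end{equation}
By Lemma~\ref{lem:compact}(b), the distance from $b(y+tn)$ to $\partial U(y)$ tends to zero uniformly on $\mathcal T$. The set $\partial U(y)$ is a segment parallel to $n$, whose endpoints are the two one-sided gradients. Thus the tangential part of $u$ is $o(1)$, and $\sgn(t)u_n\le o(1)$.

Apply Lemma~\ref{lem:tube} to an auxiliary profile $\Phi(s)\chi(y)$. Take $\chi\ge0$ equal to one on the base of $\mathcal T$. Take $\Phi$ even and nonincreasing on $[0,\infty)$, with $\Phi'<0$ on $(0,C]$, where $Cw$ is the half-width of $\mathcal T$. The lemma gives $\int u\cdot\nabla\varphi\dd\pi=O(h)$ for this profile. Tangential derivatives contribute $O(w^3)$, so
\[
\int\Phi'(t/w)\chi u_n\dd\pi=O(w^2).
\]
The integrand is at least $-o(1)$, and hence its absolute value has integral $o(w)$. Since $u$ is bounded on $\mathcal T$ and $\Phi'$ vanishes on $[-C,C]$ only at zero, \eqref{eq:locking} follows.

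Return to the given $\Psi$, and suppose first that it is supported over one facet. Put $\psi=\pi\varphi\ge0$, and fix $e=n+\tau$ with $\tau\perp n$. Convexity of $V$ gives $\int\partial_e\psi\,\partial_eV\le0$. Since $\psi$ vanishes on the facet, $-\int\partial_e\psi\,\partial_eU=\int\psi\,\partial_e^2f$. Therefore
\begin{equation}\label{eq:directional}
\int\partial_e\psi\,u_e\le\int\psi\,\partial_e^2f
=h\iint\Psi(s,y)\,\partial_e^2f(y)\dd s\dd\pi_\Sigma+o(h).
\end{equation}
Because $u$ is a gradient, $\int\partial_n\psi\,u_\tau=\int\partial_\tau\psi\,u_n$. The left side of \eqref{eq:directional} is thus
\[
\int\partial_n\psi\,u_n+\int\partial_\tau\psi\,(2u_n+u_\tau).
\]
Now $\partial_\tau\psi$, $\partial_n\psi-\pi\partial_n\varphi$, and the tangential gradient of $\varphi$ are all $O(w^2)$. By \eqref{eq:locking}, the last display equals $\int u\cdot\nabla\varphi\dd\pi+o(h)$.

Finally, $\min_{\tau\perp n}\partial_{n+\tau}^2f(y)=1/\sigma(y)$. Split $\Psi$ by a fine smooth partition of unity in $y$, and use a nearly minimizing constant $\tau$ on each piece. Continuity of $\nabla^2f$ completes the proof.
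\end{proof}

\subsection{Construction of the surrogates}\label{sec:construction}

The upper bound rests on the following expansion, which holds for every convex Lipschitz $g$. It is proved in Section~\ref{sec:expansion}.

\begin{proposition}[Invariant law across kinks]\label{prop:expansion}
Suppose that smooth potentials $V=V_h$ satisfy, for a fixed $m_0>0$,
\begin{equation}\label{eq:H}
|V(0)|+|\nabla V-\nabla f|\le C,\qquad m_0I\preceq\nabla^2V\preceq Ch^{-1/2}\omega I.
\end{equation}
Then $V\in\mathcal V_h$, and $Q$ has a unique invariant law $\mu\in\mathcal P_2$. There is a positive function
\begin{equation}\label{eq:rho}
\tilde\rho=e^{-V}\left\{1+V-KV+\tfrac h4|b|^2+O_*(h\omega)\right\}
\end{equation}
whose normalization $\rho$ satisfies $W_2(\mu,\rho)\le Ch^{5/4}$. Moreover, $|KV-V|\le C\sqrt h\,\omega$.
\end{proposition}

Fix $\eta\in(0,\frac12]$, and put $\beta=\frac12+\eta$. Let $\Xi=\Xi_h$ be smooth vector fields such that, for a fixed $m_0>0$,
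\begin{equation}\label{eq:Xi}
\begin{gathered}
|\nabla^j\Xi|\le Cw^{-j}\quad(0\le j\le3),\qquad \int|\Xi-\nabla g|e^{-f/4}\le Cw,\\
\nabla^2f-\beta h\nabla^2\Div\Xi\succeq2m_0I.
\end{gathered}
\end{equation}
The function $\Div\Xi$ is a spread-out version of the active trace $\Delta g$. With $r=h^{3/8}$ and $\Theta(p)=|p|^2/(1+r|p|^2)$, define
\begin{equation}\label{eq:V}
V=P_{\eta h}(U+hR),\qquad
R=\tfrac14\Theta(\nabla P_{r^2}U)-\beta\Div(\nabla P_{r^2}f+\Xi).
\end{equation}

\begin{proposition}[Bias of the corrected envelope]\label{prop:surrogate}
The potential \eqref{eq:V} satisfies \eqref{eq:H}, and its invariant law obeys
\[
W_2(\mu,\pi)\le\beta h\|\Xi-\nabla g\|_{L^2(\pi)}+o(h^{7/6})=O(h^{7/6}).
\]
\end{proposition}

\begin{proof}
We have $|\nabla^j\Theta|\le Cr^{j/2-1}$ for $j\le2$. Lemma~\ref{lem:trace}(b) and \eqref{eq:Xi} therefore give
\[
|hR|\le Ch^{5/8},\qquad |h\nabla R|\le Ch^{1/3},\qquad
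h\nabla^2R=-\beta h\nabla^2\Div\Xi+O(hr^{-5/2}).
\]
Since $hr^{-5/2}=h^{1/16}$, the function $f+hR$ is $m_0$-strongly convex and has bounded Hessian. Another use of Lemma~\ref{lem:trace}(b) proves \eqref{eq:H} and gives $|V-U|\le C(\sqrt h\,\omega+h^{5/8})$. Expanding $e^{U-V}$ in \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:ratio}
\tilde\rho/\pi=1+U-KV+\tfrac h4|b|^2+O_*(h\omega+h^{5/4}).
\end{equation}
In particular, $\tilde\rho/\pi\to1$ locally uniformly.

By \eqref{eq:multipliers},
\[
U-KV=-\tfrac h4\Theta(\nabla P_{r^2}U)+h\Div D,\qquad
D:=\beta(\nabla P_{r^2}f+\Xi)-H_\eta\nabla(U+hR).
\]
The kernel of $H_\eta$ has integral $\beta$. Lemma~\ref{lem:trace}(c) and Minkowski's inequality thus yield
\[
\|D-\beta(\Xi-\nabla g)\|_*+\|b-\nabla U\|_*\le Ch^{1/4},\qquad
\|\nabla P_{r^2}U-\nabla U\|_*\le C\sqrt r.
\]
Also $|b|^2-\Theta(\nabla P_{r^2}U)=O_*(|b-\nabla P_{r^2}U|+r)$, and $h\sqrt r=h^{19/16}=o(h^{7/6})$. Hence \eqref{eq:ratio} becomes
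\[
\tilde\rho=\pi+h\Div(\pi D)+\pi q,\qquad
\|q-\beta h(\Xi-\nabla g)\cdot\nabla U\|_{L^2(\pi)}=o(h^{7/6}).
\]
By \eqref{eq:Xi}, $\|\Xi-\nabla g\|_*\le C\sqrt w$. It follows from this and the $L^1$ bound in \eqref{eq:Xi} that $\|q\|_{L^2(\pi)}=O(h^{7/6})$ and $\|q\|_{L^1(\pi)}=o(h^{7/6})$.

The strongly log-concave law $\pi$ satisfies Poincar\'e and logarithmic Sobolev inequalities \cite{BGL}. The squares of the $\pi$-centered functions $\psi$ with $\|\nabla\psi\|_{L^2(\pi)}\le1$ are therefore uniformly integrable. For such $\psi$ and every $M$,
\[
\left|\int q\psi\dd\pi\right|\le M\|q\|_{L^1(\pi)}+\|q\|_{L^2(\pi)}\|\psi\mathbf 1_{\{|\psi|>M\}}\|_{L^2(\pi)}.
\]
Letting first $h\to0$ and then $M\to\infty$ shows that the left side is $o(h^{7/6})$, uniformly in $\psi$.

Apply the second part of Lemma~\ref{lem:flux} to $\pi(q-\int q\dd\pi)$. Since $\int\tilde\rho=1+\int q\dd\pi\to1$, we find
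\[
\rho-\pi=\Div(\pi v),\qquad \|v-\beta h(\Xi-\nabla g)\|_{L^2(\pi)}=o(h^{7/6}).
\]
The first part of that lemma and local uniform convergence give, for each fixed $M$,
\[
W_2(\rho,\pi)\le(1+o(1))\|v\|_{L^2(\pi)}+2\|v\mathbf 1_{B_M^c}\|_{L^2(\pi)}.
\]
The last term is at most $Ch^{7/6}\sup_{B_M^c}(\pi e^{f/4})^{1/2}+o(h^{7/6})$. Let $M\to\infty$, and add the bound on $W_2(\mu,\rho)$ from Proposition~\ref{prop:expansion}.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Let $\Xi_0$ be the convolution of $\nabla g$ with a smooth radial probability density, rescaled to have support $B_{aw}$. Then $h|\nabla^2\Div\Xi_0|\le Ca^{-3}$, and we fix $a$ so that this is at most $m/2$. By Lemma~\ref{lem:trace}(c), $\Xi_0$ satisfies \eqref{eq:Xi} with $m_0=m/4$. Proposition~\ref{prop:surrogate} gives the bias bound.

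Synchronous coupling shows that $Q$ contracts $W_2$ by the factor $1-mh/4$. Taking $h=c\eps^{6/7}$ proves the bound on $N(\eps)$.

\smallskip
\emph{Lower bound in (ii).} It suffices to consider sequences satisfying \eqref{eq:delta}. Lemmas~\ref{lem:tube} and~\ref{lem:convexity}, with the inequality $x^2\ge2xy-y^2$, give
\[
\liminf\frac{\delta^2}{h^{7/3}}\ge
\int\left\{2\gamma\Psi''(0,y)-\frac2{\sigma(y)}\int\Psi\dd s-\int(\Psi''')^2\dd s\right\}\dd\pi_\Sigma
\]
whenever $\Psi\ge0$ and $\Psi(0,\cdot)=0$. For $\Phi\in\mathcal F$, take
\[
\Psi(s,y)=\chi(y)\,\gamma\,l(y)^3\,\Phi(s/l(y)),
\]
where $0\le\chi\le1$ is a smooth cutoff on $\Sigma$ and $l$ is smooth and positive. Let $l$ approximate $(\gamma\sigma)^{1/3}$ uniformly on the support of $\chi$, and then let $\chi\uparrow1$. The right side tends to
\[
\mathcal J\left\{2\Phi''(0)-2\int\Phi-\int(\Phi''')^2\right\}.
\]
By Lemma~\ref{lem:profile}, its supremum over $\Phi$ is $c_*\mathcal J$.

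\smallskip
\emph{Upper bound in (ii).} The field $\Xi_0$ equals $\nabla g$ at distance greater than $aw$ from $\Sigma$. Near a facet, and outside an $O(w)$ neighborhood of the lower-dimensional faces,
\begin{equation}\label{eq:facet}
\Xi_0(y+tn)=\nabla g(y+tn)+2\gamma\left\{S_0(t/w)-\tfrac12\sgn t\right\}n.
\end{equation}
Here $S_0$ is a fixed smooth function, equal to $\frac12\sgn$ outside $[-a,a]$. The choice of $a$ gives $2\beta\gamma|S_0'''|\le m/2\le1/(2\sigma)$.

Fix $S\in\mathcal S$. Fix also finitely many smooth cutoffs $0\le\chi_i\le1$ with disjoint compact supports, each contained in one facet. Put
\[
l_i^3=2\beta(1+\eta)\gamma\max_{\operatorname{supp}\chi_i}\sigma,\qquad
S_y(s)=S_0(s)+\sum_i\chi_i(y)\{S(s/l_i)-S_0(s)\}.
\]
Define $\Xi$ by replacing $S_0$ with $S_y$ in \eqref{eq:facet}. This changes $\Xi_0$ only in a tube, and it preserves the first line of \eqref{eq:Xi}. In that tube,
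\[
\beta h\nabla^2\Div\Xi=2\beta\gamma S_y'''(t/w)\,nn^\top+O(w),\qquad
2\beta\gamma S_y'''\le\frac1{(1+\eta)\sigma(y)}.
\]
By Cauchy--Schwarz, $nn^\top\preceq\sigma(y)\nabla^2f(y)$. Continuity of $\nabla^2f$ now gives the second line of \eqref{eq:Xi}, with $m_0=\eta m/4$.

The $O(w)$ neighborhood of the lower-dimensional faces has $\pi$-mass $O(w^2)$. Changing variables to $s=t/w$ in Proposition~\ref{prop:surrogate}, we therefore obtain
\[
\limsup_{h\downarrow0}h^{-7/3}\mathcal E(h)^2\le\int4\beta^2\gamma^2\|S_y-\tfrac12\sgn\|_{L^2(\R)}^2\dd\pi_\Sigma.
\]
The squared norm is bounded independently of the cutoffs. Where $\chi_i=1$, it equals $l_i\|S-\frac12\sgn\|_{L^2(\R)}^2$. Choose the cutoffs so that $\sigma$ is nearly constant on each support and the sets $\{\chi_i=1\}$ exhaust the finite measure $\pi_\Sigma$. Then let $\eta\downarrow0$. The bound tends to $\mathcal J\|S-\frac12\sgn\|_{L^2(\R)}^2$, whose infimum over $S$ is $c_*\mathcal J$.

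\smallskip
\emph{Part (iii).} Let $\eps\to0$ along any sequence, and let $(h,V)$ attain $N=N(\eps)$. By convexity of $W_2^2$, the Ces\`aro averages of $(\mu_0Q^k)_{k\ge N}$ lie within $\eps$ of $\pi$, so they are tight. Since $Q$ is Feller, any weak limit $\mu$ is invariant. Lower semicontinuity gives $W_2(\mu,\pi)\le\eps$.

The law $\mu$ is a convolution with $N(0,2h'I_d)$ for every $h'\le h$. The lower bound in Theorem~\ref{thm:nonconvex}, whose proof is independent of this one, therefore forces $h\to0$. Part (ii) then gives $h\le C\eps^{6/7}$.

Choose $\phi\in C_c^\infty$ with $\int\phi\dd(\mu_0-\pi)\ne0$. By \eqref{eq:generator}, $\|Q\phi-\phi\|_\infty\le Ch$. Thus $|\int\phi\dd(\mu_0-\pi)|\le C(Nh+\eps)$, and $N\ge c/h\ge c\eps^{-6/7}$.
\end{proof}

\section{Expanding the Invariant Law}\label{sec:expansion}

This section proves Proposition~\ref{prop:expansion}. By \eqref{eq:H}, $\Lip(hb)\le C\sqrt h$. Hence $V\in\mathcal V_h$, the map $T$ is a diffeomorphism, and $0\prec DT\preceq(1-m_0h)I$. The kernel $Q$ contracts $W_2$ by the factor $1-m_0h$, so it has a unique invariant law $\mu\in\mathcal P_2$.

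We construct an approximately invariant density, bound its one-step residual, and sum the residuals over one relaxation time.

\subsection{An approximately invariant density}

Write $p=e^{-V}$ and $\langle z\rangle=1+|z|/\sqrt h$. Lemma~\ref{lem:trace}(a) and \eqref{eq:H} give
\begin{equation}\label{eq:increments}
\begin{aligned}
|b(x+z)-b(x)|&\le C\langle z\rangle^{d+2}\omega(x),\\
|V(x+z)-V(x)-b(x)\cdot z|&\le C\langle z\rangle^{d+3}\sqrt h\,\omega(x).
\end{aligned}
\end{equation}
Since the kernel of $K$ is even, $|KV-V|+|AV-V|\le C\sqrt h\,\omega$. Define
\[
W=AV+\tfrac34h|b|^2,\qquad \nu=e^{-W},\qquad \tilde\rho=P_h\nu.
\]
Fix $0\le t\le h$, and put $z=\sqrt{2t}Z$ and $Y=W(x+z)-V(x)$. Using $\sqrt h\le\omega$ and the linear growth of $b$, we have
\begin{align*}
|Y-b(x)\cdot z|&\le C\langle z\rangle^{d+3}(1+|x|)^2\sqrt h\,\omega(x),\\
|Y|&\le C\sqrt h\langle z\rangle(1+|x|)+Ch(\langle z\rangle^2+|x|^2).
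\end{align*}
These bounds and \eqref{eq:increments} imply
\[
\E Y=P_tAV-V+\tfrac34h|b|^2+O_*(h\omega),\qquad
\E Y^2=2t|b|^2+O_*(h\omega),
\]
and $\E|Y|^3e^{|Y|}=O_*(h^{3/2})$. Since $P_t\nu=p\,\E e^{-Y}$, it follows that
\[
P_t\nu=p\left\{1+V-P_tAV+(t-\tfrac34h)|b|^2+O_*(h\omega)\right\}.
\]
By \eqref{eq:multipliers}, the case $t=h$ is \eqref{eq:rho}, and averaging over $t$ gives
\begin{equation}\label{eq:average}
\bar P\nu=p\left\{1-\tfrac h4|b|^2+O_*(h\omega)\right\}.
\end{equation}

\subsection{Cancellation in the one-step residual}

\begin{lemma}[Residual bound]\label{lem:residual}
For bounded continuous $\psi$ and $\phi=P_h\psi$,
\[
\left|\int(Q\psi-\psi)\rho\right|\le Ch^{9/4}\left(\int(|\nabla\phi|^2+|\nabla^2\phi|^2)e^{-7f/4}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to $\int(|\nabla\phi|+|\nabla^2\phi|)O_*(h\omega)\,p$. We start from the exact identity
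\[
\mathcal R:=\frac1h\int(Q\psi-\psi)\tilde\rho=\int\Delta\phi\,\bar P\nu+\frac1h\int(\phi\circ T-\phi)\tilde\rho
\]
and the Taylor formula
\[
\phi(Tx)-\phi(x)=-hb\cdot\nabla\phi(x)+h^2\int_0^1(1-s)\,b^\top\nabla^2\phi(x-shb)\,b\dd s,\qquad b=b(x).
\]
In the remainder, change variables to $y=x-shb(x)$. The Jacobian is $1+O(\sqrt h)$. Also $b(x)=b(y)+O_*(\sqrt h)$ and $\tilde\rho(x)=p(y)\{1+O_*(\sqrt h)\}$. Using \eqref{eq:rho} and \eqref{eq:average}, we obtain
\[
\mathcal R\simeq\int\left\{(1-\tfrac h4|b|^2)\Delta\phi-(1+V-KV+\tfrac h4|b|^2)\,b\cdot\nabla\phi+\tfrac h2b^\top\nabla^2\phi\,b\right\}p.
\]
Since $\nabla p=-bp$, integration by parts gives $\int(\Delta\phi-b\cdot\nabla\phi)p=0$ and
\begin{align*}
-\tfrac h4\int|b|^2\Delta\phi\,p&=\tfrac h4\int\nabla\phi\cdot(2\nabla^2V\,b-|b|^2b)\,p,\\
\tfrac h2\int b^\top\nabla^2\phi\,b\,p&=-\tfrac h2\int\nabla\phi\cdot(\nabla^2V\,b+b\,\Delta V-|b|^2b)\,p.
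\end{align*}
The terms containing $\nabla^2V\,b$ and $|b|^2b$ cancel. With $J=H_0-\frac12I$, what remains is
\begin{equation}\label{eq:remaining}
\mathcal R\simeq\int(b\cdot\nabla\phi)(KV-V-\tfrac h2\Delta V)\,p=h\int(b\cdot\nabla\phi)\Div(Jb)\,p.
\end{equation}

We claim that $b\Div(Jb)$ is the divergence of a matrix field of size $O_*(\omega)$. Let $k$ be the kernel of $H_0$. It has integral $\frac12$, so $Jb(x)=\int k(z)\{b(x+z)-b(x)\}\dd z$. This is $O(\omega)$ by \eqref{eq:increments}. Symmetry of $\nabla^2V$ gives
\[
b\Div(Jb)=\Div(b\otimes Jb)-\sum_j(Jb_j)\nabla b_j.
\]
The first term has the required form. For the others, fix $j$ and set $F_z(x)=\{b_j(x+z)-b_j(x)\}\nabla b_j(x)$. As $k$ is even,
\[
(Jb_j)\nabla b_j=\tfrac12\int k(z)(F_z+F_{-z})\dd z.
\]
Adding and subtracting $F_{-z}(x+z)$ gives
\[
F_z(x)+F_{-z}(x)=-\tfrac12\nabla\{b_j(x+z)-b_j(x)\}^2-(z\cdot\nabla)\int_0^1F_{-z}(x+sz)\dd s.
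\]
By \eqref{eq:H}, \eqref{eq:increments} and Lemma~\ref{lem:trace}(a), both terms are divergences of matrix fields bounded by $C\langle z\rangle^C\omega^2$. Integration against $k$ proves the claim.

One more integration by parts in \eqref{eq:remaining} now gives $\mathcal R\simeq0$. Finally, $p=O_*(e^{-f})$, and $\int\tilde\rho=\int\nu$ is bounded above and below by positive constants. The lemma follows from Cauchy--Schwarz and Lemma~\ref{lem:trace}(a) with $r=\sqrt h$.
\end{proof}

\subsection{Propagation of a lower density bound}

Let $N=\lceil1/(m_0h)\rceil$, $\rho_k=\rho Q^k$, and $\bar\rho_k=T_\#\rho_k$.

\begin{lemma}[Lower density bound]\label{lem:density}
For $0\le k\le N$, we have $\bar\rho_k\ge ce^{-7f/4}$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{-3f/2}$. Jensen's inequality gives $\tilde\rho\ge e^{-P_hW}$, and $P_hW\le f+C(1+|x|+h|x|^2)$. Hence $\rho\ge c\zeta$.

Since $\det DT\le1$, the density of $T_\#\zeta$ is at least $\zeta\circ T^{-1}$. Fix $y$, and put $a=\nabla f(y)$ and $X=T^{-1}(y-3ha+\sqrt{2h}Z)$. Shifting the Gaussian variable by $-3ha$ and applying Jensen's inequality gives
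\[
\log(\zeta Q)(y)\ge-\tfrac94h|a|^2-\tfrac32\E f(X).
\]
We have $X-y=-2ha+\sqrt{2h}Z+h\{b(X)-a\}$ and $|b(X)-a|\le C+L_f|X-y|$. Thus $\E|X-y|^2\le C(h+h^2|a|^2)$, and smoothness of $f$ yields
\[
\E f(X)\le f(y)-2h|a|^2+Ch(1+|a|)+Ch^2|a|^2.
\]
Consequently,
\[
\log\frac{(\zeta Q)(y)}{\zeta(y)}\ge\tfrac34h|a|^2-Ch(1+|a|)-Ch^2|a|^2\ge-C'h.
\]
Iteration gives $\rho_k\ge c\zeta$ for $k\le N$. The claim follows from $\bar\rho_k\ge\rho_k\circ T^{-1}$ and $f(T^{-1}y)\le f(y)+Ch(1+|y|^2)$.
\end{proof}

\subsection{Summing the residuals}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Only the bound on $W_2(\mu,\rho)$ remains. Given $\psi\in C_c^\infty$, set
\[
\psi_k=Q^{N-k}\psi,\qquad \phi_k=P_h\psi_{k+1},\qquad e_k=\int|\nabla\psi_k|^2\rho_k.
\]
Bessel's inequality for the orthonormal variables $1,Z_1,\dots,Z_d$ gives $(P_hv)^2+2h|\nabla P_hv|^2\le P_h(v^2)$ for bounded $v$. Apply this to each component of $\nabla\psi_{k+1}$. Since $\psi_k=\phi_k\circ T$ and $T$ is nonexpansive,
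\[
e_k\le\int|\nabla\phi_k|^2\bar\rho_k\le e_{k+1}-2h\int|\nabla^2\phi_k|^2\bar\rho_k.
\]
Therefore
\[
\sum_{k<N}\int(|\nabla\phi_k|^2+|\nabla^2\phi_k|^2)\bar\rho_k\le\left(N+\frac1{2h}\right)e_N\le\frac{Ce_N}h.
\]
Lemmas~\ref{lem:residual} and~\ref{lem:density} and Cauchy--Schwarz now give
\[
\left|\int\psi(\rho_N-\rho)\right|
\le\sum_{k<N}\left|\int(Q\psi_{k+1}-\psi_{k+1})\rho\right|
\le Ch^{5/4}\|\nabla\psi\|_{L^2(\rho_N)}.
\]
By Lemma~\ref{lem:flux}, $W_2(\rho_N,\rho)\le Ch^{5/4}$. Contraction gives $W_2(\mu,\rho_N)\le e^{-1}W_2(\mu,\rho)$, and the triangle inequality completes the proof.
\end{proof}

\section{Examples and the Role of Convexity}\label{sec:examples}

\subsection{Lasso, generalized lasso, and total variation}

Let $f$ be quadratic with Hessian $\Lambda$. Let $g(x)=\sum_j\gamma_j|d_j^\top x|$, where $\gamma_j>0$ and the vectors $d_j$ are nonzero and pairwise nonparallel. Write $p_j$ for the continuous density of $d_j^\top X$ under $\pi$. The hyperplane $d_j^\top x=0$ has half-jump $\gamma_j|d_j|$ and $\pi_\Sigma$-mass $|d_j|p_j(0)$. Hence
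\[
\mathcal J=\sum_j\gamma_j^{7/3}|d_j|^{8/3}(d_j^\top\Lambda^{-1}d_j)^{1/3}p_j(0).
\]
Weighted lasso corresponds to $d_j=e_j$, and one-dimensional total variation to $d_j=e_j-e_{j+1}$. For $f(x)=|x|^2/2$ and $g(x)=\|x\|_1$, we have $p_j(0)\approx0.7626$. For each fixed $d$, this gives
\[
\lim_{h\downarrow0}h^{-7/6}\mathcal E(h)\approx0.259\sqrt d.
\]

\subsection{Nonconvex surrogates}

Whatever the drift, the law of an iterate of \eqref{eq:ula} after at least one step has the form $P_h\nu$ for a probability law $\nu$. The following lower bound thus also covers implicit, randomized, and time-dependent drifts, provided that the last operation is the independent Gaussian increment.

\begin{theorem}[Optimal exponent without convexity]\label{thm:nonconvex}
If $g$ is polyhedral and not affine, then
\[
c\left(\frac h{\log(1/h)}\right)^{5/4}\le\inf_{\nu\in\mathcal P_2}W_2(P_h\nu,\pi)\le Ch^{5/4}.
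\]
The upper bound holds for every convex Lipschitz $g$. It is achieved by an invariant law of \eqref{eq:ula} for a locally Lipschitz, possibly nonconvex, potential $V$.
\end{theorem}

\begin{proof}
For the lower bound, project onto the signed normal coordinate $t$ of one facet. The marginal density $p$ of $\pi$ is bounded. Its distributional derivative $p''$ is the projection of the finite measure $\partial_n^2\pi=\{(\partial_nU)^2-\partial_n^2U\}\pi$. The facet gives $p''(\{0\})<0$.

Choose a real Schwartz function $\Phi$ with $\Phi(0)=1$ and with Fourier transform supported in $1\le|\xi|\le2$. Put $\kappa^2=2h^{-1}\log(1/h)$ and $\phi(t)=\Phi''(\kappa t)$. Then $\|P_h\phi\|_\infty\le Ce^{-h\kappa^2}=Ch^2$. On the other hand, dominated convergence gives
\[
\kappa^2\int\phi p=\int\Phi(\kappa t)\,p''(\mathrm dt)\longrightarrow p''(\{0\}).
\]
Let $\delta=W_2(P_h\nu,\pi)$. Taylor expansion under an optimal coupling yields
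\[
c\kappa^{-2}\le\delta\|\phi'\|_{L^2(p)}+\tfrac12\delta^2\|\phi''\|_\infty\le C(\delta\kappa^{1/2}+\delta^2\kappa^2).
\]
Hence $\delta\ge c\kappa^{-5/2}$, uniformly in $\nu$.

For the upper bound, we use the kernel bias correction of \cite{KRV}. Write
\[
\tilde\nu=(2\pi-P_h\pi)_+=2\pi-P_h\pi+q,\qquad 0\le q\le P_h\pi.
\]
Convexity gives $P_t\pi\le\pi e^{t|\nabla U|^2}$ almost everywhere. Thus $q$ vanishes on a ball of radius $ch^{-1/2}$, and $\int q\le e^{-c/h}$. The same inequality bounds $P_hq/\pi$ in $L^4(\pi)$. By interpolation, its $L^2(\pi)$ norm is exponentially small. Moreover,
\[
P_h\tilde\nu-\pi=P_hq-\Div\int_0^h(P_{t+h}-P_t)\nabla\pi\dd t.
\]
Since $\nabla\pi=-\pi\nabla U$, Lemma~\ref{lem:trace}(c) and the linear growth of $\nabla U$ give
\[
\|\{\nabla\pi(\cdot+z)-\nabla\pi\}/\pi\|_{L^2(\pi)}\le C|z|^{1/2}e^{C|z|^2}.
\]
The flux above, divided by $\pi$, therefore has $L^2(\pi)$ norm $O(h^{5/4})$. Let $\nu$ be the normalization of $\tilde\nu$. Lemma~\ref{lem:flux}, with the Poincar\'e inequality for the exponentially small term, gives $W_2(P_h\nu,\pi)\le Ch^{5/4}$.

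By Brenier's theorem \cite{Brenier}, the gradient of a convex function $\Gamma$ transports $P_h\nu$ to $\nu$. This function is finite everywhere because $P_h\nu$ has full support. For $V=(|x|^2/2-\Gamma)/h$, we have $T=\nabla\Gamma$ almost everywhere, so $P_h\nu$ is invariant.
\end{proof}

\section{Conclusion}

A better convex envelope improves the $\widetilde O(\eps^{-1})$ iteration bound for MYULA to $\widetilde O(\eps^{-6/7})$. On every target with a non-affine polyhedral penalty, no convex envelope has a better exponent. The least possible bias is determined by the slope jumps of the penalty, the target density on its kinks, and the curvature of $f$ there. Nonconvex surrogates raise the bias exponent from $7/6$ only to $5/4$. A higher order requires a change in the noise or in the way the output is formed.

\appendix

\section{Solution of the Profile Problem}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
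Let $\mathcal D(\Phi)$ denote the expression in the supremum, and let $\|\cdot\|$ be the norm of $L^2(\R)$. Integration by parts gives
\begin{equation}\label{eq:profileibp}
\int(S-\tfrac12\sgn)\Phi'''=\Phi''(0)-\int\Phi S'''.
\end{equation}
If $\Phi\ge0$ and $S'''\le1$, the right side is at least $\Phi''(0)-\int\Phi$. Hence
\begin{equation}\label{eq:weakduality}
\mathcal D(\Phi)\le\|S-\tfrac12\sgn\|^2.
\end{equation}
We construct a limiting pair for which equality holds.

Let $P(s)=s^2(1-s)^2(s^2+a_1s+a_0)$. Its Taylor coefficients at the endpoints are
\[
\begin{array}{c|cccc}
\text{order}&2&3&4&5\\\hline
s=0&a_0&a_1-2a_0&1-2a_1+a_0&a_1-2\\
s=1&1+a_1+a_0&4+3a_1+2a_0&6+3a_1+a_0&a_1+4
\end{array}
\]
We claim that $P^{(j)}(1)=\theta^{6-j}P^{(j)}(0)$ for $0\le j\le4$. The cases $j=0,1$ are trivial. The cases $j=2$ and $j=4$ follow from the definitions of $a_1$ and $a_0$. After substitution, the case $j=3$ reduces to
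\[
(1+\theta)(1+\theta+\theta^2)(\theta^4-2\theta^3-3\theta^2-2\theta+1)=0,
\]
which holds because $\theta+\theta^{-1}=1+\sqrt6$.

Numerically, $\theta\approx0.31949$, $a_0\approx1.18521$, $a_1\approx-2.17286$, and $\ell\approx2.36371$. As $a_1<-2$, the factor $s^2+a_1s+a_0$ decreases on $[0,1]$ to the value $\theta^4a_0>0$. Thus $P>0$ on $(0,1)$.

Set $t_0=0$, $t_{j+1}=t_j+\ell\theta^j$, and $t_\infty=\ell/(1-\theta)$. Let $\Phi_*$ be even, zero outside $(-t_\infty,t_\infty)$, and given by
\[
\Phi_*(t)=\frac{(\ell\theta^j)^6}{720}P\left(\frac{t-t_j}{\ell\theta^j}\right),\qquad t_j\le t\le t_{j+1}.
\]
The matching conditions show that $\Phi_*$ is $C^4$ away from zero and belongs to $H^3(\R)$. The choice of $\ell$ gives $\Phi_*'''(0+)=-\frac12$. Hence $S_*=\frac12\sgn+\Phi_*'''$ is $C^{1,1}$.

Between consecutive points $\pm t_j$, we have $S_*'''=1$. At each of these points $S_*''$ jumps downward, because $a_1-2<0<a_1+4$. At $\pm t_\infty$ it is continuous. Thus $S_*'''\le1$ as a distribution, with equality wherever $\Phi_*>0$. By approximation, \eqref{eq:profileibp} holds for $S_*$ and every compactly supported $\Phi\in H^3$. It gives
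\begin{equation}\label{eq:equality}
\|\Phi_*'''\|^2=\Phi_*''(0)-\int\Phi_*,\qquad
\mathcal D(\Phi_*)=\|\Phi_*'''\|^2=\|S_*-\tfrac12\sgn\|^2.
\end{equation}

Mollifications of $S_*$ belong to $\mathcal S$, and their differences from $S_*$ tend to zero in $L^2$. To approximate $\Phi_*$, mollify it with an even nonnegative kernel. Then subtract the value at zero times a fixed even cutoff that is supported in $(-\ell,\ell)$ and equals one near zero. The resulting functions are even, vanish at zero, and converge to $\Phi_*$ in $H^3$, hence in $C^2$. They are eventually nonnegative, because $\Phi_*''(0)>0$ and $\Phi_*>0$ for $0<|t|<\ell$. Together with \eqref{eq:weakduality} and \eqref{eq:equality}, this shows that the infimum and the supremum both equal $\|\Phi_*'''\|^2$.

Finally, \eqref{eq:weakduality} with $S=S_*$ shows that $s\mapsto\mathcal D(\Phi_*(\cdot/s))$ is maximal at $s=1$. Differentiation gives $5\|\Phi_*'''\|^2=4\Phi_*''(0)+2\int\Phi_*$. Combining this with \eqref{eq:equality}, we obtain $c_*=\frac67\Phi_*''(0)=a_0\ell^4/420$.
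\end{proof}

\end{document}
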